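# A SHORT CONVERGENCE PROOF FOR BALANCING OPTIMAL LARGE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BOLD algorithm of Chen and Ryzhov allocates a simulation budget by comparing the two sides of the large deviations optimality conditions for ranking and selection. Their main theorem states that these conditions hold in the limit with probability one. We give a short, self-contained proof. After establishing consistency, we bound each ratio of sample sizes from above and then from below, looking only at times when one of the two alternatives is sampled. The only limit theorem used is the strong law of large numbers. The argument gives convergence of the sampling proportions themselves and dispenses with two of the four original assumptions.

## 1 INTRODUCTION

In ranking and selection, a limited number of simulations must be shared among several alternatives in order to find the one with the largest mean. Glynn and Juneja (2004) characterized the static allocation whose error probability decays fastest. It solves a *total balance* equation, which weighs the best alternative against the rest, together with *individual balance* equations, which equalize the pairwise error rates. The Balancing Optimal Large Deviations (BOLD) algorithm of Chen and Ryzhov (2019a, 2023) turns these equations into a sequential rule; related rules appear in Gao et al. (2017) and Shin et al. (2018). Chen and Ryzhov proved, for general sampling distributions, that BOLD satisfies all of the equations asymptotically.

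Their proof, as outlined in Chen and Ryzhov (2019a), has four stages: consistency, linear growth of all sample sizes, total balance, and individual balance. The last two require several $O(\sqrt{n\log\log n})$ bounds on the sampling that occurs between visits to an alternative, and estimates of how far the balance statistics drift in the meantime. For normal distributions, there are analyses by Chen and Ryzhov (2019b), for a related rule, and by Li and Gao (2022). Bandyopadhyay et al. (2024) study a fixed-confidence counterpart of BOLD for exponential families, with forced exploration. Using a fluid model and the implicit function theorem, they prove convergence of its proportions, as well as quantitative guarantees that we do not pursue.

Our argument is closest to the analysis of top-two methods, where one shows that an alternative which has exceeded its optimal share stops being sampled (Russo 2020; Qin et al. 2017; Jourdan et al. 2022). There, the share of the best alternative is fixed by a tuning parameter. You et al. (2023) and Qin and You (2023) remove this parameter and work with ratios of sample sizes. They do so for normal distributions, where total balance does not involve the means and can be established first. For general distributions, that first step is itself a main difficulty.

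We observe that the step can be skipped. Whenever BOLD samples a suboptimal alternative, it has just checked *one side* of the total balance equation, and this inequality is enough to bound every ratio from above. The opposite inequality holds whenever BOLD samples the best alternative, and it converts the upper bounds into lower bounds. Linear growth and both balance conditions then follow by continuity, with no estimates of waiting times or drift.

Some other ingredients are borrowed. The reduction of the optimality conditions to a scalar equation follows Garivier and Kaufmann (2016). Looking back to the last time an event occurred is a standard device in adaptive allocation (see, e.g., Baldi Antognini and Zagoraiou 2015). Our consistency proof follows the plan of Chen and Ryzhov, but uses standard quadratic bounds on rate functions in place of their additional assumption for discrete distributions.

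## 2 PROBLEM BACKGROUND

There are $M>2$ alternatives with distinct means $\mu_1,\dots,\mu_M$, and $x^*=\arg\max_x\mu_x$. Each alternative has its own independent stream of i.i.d. observations. At time $n=0,1,\dots$ we choose an alternative $x^n$ and read the next observation from its stream. Let $N_x^n=\sum_{m<n}1_{\{x^m=x\}}$, and let $\theta_x^n$ be the corresponding sample mean, which takes an arbitrary initial value while $N_x^n=0$. The *leader* $x^{*,n}$ is the alternative with the largest $\theta^n_x$. Ties go to the smallest sample size, and any remaining ties are resolved arbitrarily.

The distribution of alternative $x$ belongs to a known family, indexed by its mean $\theta$ in an open interval $J$. If $W$ is drawn from the member with mean $\theta$, its rate function is

$$I_x(u;\theta)=\sup_{\gamma\in\mathbb R}\left\{\gamma u-\log\mathbb E\,e^{\gamma W}\right\}.\tag{1}$$

This function is nonnegative, convex in $u$, and zero at $u=\theta$. We write $D_x(u;\theta)$ for its derivative in $u$. The true means and their estimates lie in $J$; Remark 1 discusses boundary values.

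Under a static allocation with positive proportions $\alpha$, the error rate for the comparison of $x^*$ with $x\ne x^*$ is

$$\Gamma_x(\alpha)=\min_{u\in[\mu_x,\mu_{x^*}]}\left\{\alpha_{x^*}I_{x^*}(u;\mu_{x^*})+\alpha_xI_x(u;\mu_x)\right\}.\tag{2}$$

As in Chen and Ryzhov (2019a), it is part of the model that problems of this form, with positive weights and with true or estimated means, have a unique minimizer. Strict convexity of the rate functions is sufficient for this. Denote the minimizer in (2) by $u_x(\alpha)$. The optimality conditions of Glynn and Juneja (2004) for maximizing $\min_{x\neq x^*}\Gamma_x(\alpha)$ subject to $\sum_x\alpha_x=1$ are:

- Total balance:
$$\sum_{x\ne x^*}\frac{I_{x^*}(u_x(\alpha);\mu_{x^*})}{I_x(u_x(\alpha);\mu_x)}=1.\tag{3}$$
- Individual balance:
$$\Gamma_x(\alpha)=\Gamma_y(\alpha),\qquad x,y\ne x^*.\tag{4}$$

Lemma 2 will verify that exactly one positive allocation $\alpha^*$ satisfies (3)–(4).

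## 3 BALANCING OPTIMAL LARGE DEVIATIONS

Write $I_x^n(u)=I_x(u;\theta_x^n)$. When $\theta_x^n\ne\theta_y^n$, let

$$\Gamma^n_{x,y}=\min_u\left\{N_x^nI_x^n(u)+N_y^nI_y^n(u)\right\},\tag{5}$$

where $u$ ranges over the closed interval between $\theta_x^n$ and $\theta_y^n$, and let $u^n_{x,y}$ be the minimizer. If both sample sizes are zero, any point of the interval may be used. A positive number divided by zero is read as $+\infty$. Figure 1 gives the algorithm.

> **Step 1.** If several alternatives share the largest estimate, set $x^n=x^{*,n}$.
>
> **Step 2.** Otherwise, set $x^n=x^{*,n}$ if
> $$\sum_{x\ne x^{*,n}}\frac{I^n_{x^{*,n}}(u^n_{x^{*,n},x})}{I^n_x(u^n_{x^{*,n},x})}>1.\tag{6}$$
>
> **Step 3.** If neither step has made a choice, take any
> $$x^n\in\arg\min_{x\ne x^{*,n}}\Gamma^n_{x^{*,n},x}.\tag{7}$$

Figure 1: The decision made by BOLD at time $n$ (Chen and Ryzhov 2019a).

Both the algorithm and its target can be expressed through ratios of sample sizes. For $x\ne x^*$, $r>0$, and $\theta\in J^M$ with $\theta_x<\theta_{x^*}$, define

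$$g_x(r;\theta)=\min_{u\in[\theta_x,\theta_{x^*}]}\left\{I_{x^*}(u;\theta_{x^*})+rI_x(u;\theta_x)\right\},\qquad h_x(r;\theta)=\frac{I_{x^*}(\bar u;\theta_{x^*})}{I_x(\bar u;\theta_x)},$$

where $\bar u$ is the minimizer. Abbreviate $g_x(r)=g_x(r;\mu)$ and $g_x^n(r)=g_x(r;\theta^n)$, and similarly for $h_x$. With $r_x=\alpha_x/\alpha_{x^*}$, conditions (3)–(4) become

$$\sum_{x\ne x^*}h_x(r_x)=1,\qquad g_x(r_x)=g_y(r_y)\quad\text{for all }x,y\ne x^*.\tag{8}$$

Now let $r_x^n=N_x^n/N_{x^*}^n$, and suppose that $x^*$ leads without a tie and all sample sizes are positive. Then $\Gamma^n_{x^*,x}=N^n_{x^*}g_x^n(r_x^n)$, so BOLD acts as follows:

$$x^n=x^*\ \text{ if }\sum_{x\ne x^*}h_x^n(r_x^n)>1,\qquad x^n\in\arg\min_{x\ne x^*}g_x^n(r_x^n)\ \text{ otherwise.}\tag{9}$$

For example, normal distributions with variances $\lambda_x^2$ give

$$g_x(r)=\frac{(\mu_{x^*}-\mu_x)^2}{2(\lambda_{x^*}^2+\lambda_x^2/r)},\qquad h_x(r)=\frac{\lambda_{x^*}^2}{\lambda_x^2}\,r^2.$$

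Both functions are continuous and strictly increasing. These properties hold in general, and they are what drives (9) to the solution of (8).

## 4 THEORETICAL ANALYSIS

Like the original theorem, our results concern the limiting allocation. They do not assert that BOLD attains the error exponent of the optimal static allocation; see Li and Wan (2026) for the gap between these properties.

We make two assumptions for every alternative $x$.

**Assumption 1** $I_x(u;\theta)>0$ for all distinct $u,\theta\in J$.

**Assumption 2** $I_x(u;\theta)$ and $D_x(u;\theta)$ are finite and jointly continuous on $J\times J$.

These are implied by Assumptions 1 and 2 of Chen and Ryzhov (2019a). We do not need their Assumption 3, which compares the derivatives of different rate functions, or their Assumption 4, which requires smoothness in $\theta$.

Throughout, we fix a sample path on which the strong law of large numbers holds for all $M$ streams. Such paths have probability one. On this path, $\theta_x^n\to\mu_x$ if $N_x^n\to\infty$, and $\theta_x^n$ is eventually constant otherwise. In particular, all estimates lie in some compact interval $K\subset J$.

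### 4.1 Consistency

We first record that rate functions behave quadratically near their zeros.

**Lemma 1** Let Assumptions 1–2 hold.

(a) There is $c>0$ such that $I_x(u;\theta)\ge c(u-\theta)^2$ for all $x$ and all $u,\theta\in K$.

(b) For each fixed $x$ and $\theta\in K$, there is $C<\infty$ such that $I_x(u;\theta)\le C(u-\theta)^2$ for all $u\in K$.

*Proof.* It suffices to treat one $x$. With $W$ as in (1), put $Z=W-\theta$ and $\Lambda(\gamma)=\log\mathbb Ee^{\gamma Z}\geq 0$, so that $I_x(\theta+v;\theta)=\sup_\gamma\{\gamma v-\Lambda(\gamma)\}$.

(a) Choose $\varepsilon>0$ so that $\theta\pm\varepsilon\in J$ for all $\theta\in K$. By compactness, there is $m>0$ with $I_x(\theta\pm\varepsilon;\theta)\ge m$ for all $\theta\in K$. Setting $\eta=m/\varepsilon$, convexity gives $I_x(\theta+v;\theta)\ge\eta|v|-m$ for all real $v$. Since $\Lambda$ is convex and, by Fatou's lemma, lower semicontinuous, it equals its double Legendre transform. Hence

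$$\Lambda(\pm\eta)=\sup_v\{\pm\eta v-I_x(\theta+v;\theta)\}\le m.$$

For $|\gamma|\le\eta$, the exponential series now gives

$$\Lambda(\gamma)\le\mathbb E\left(e^{\gamma Z}-1-\gamma Z\right)\le\frac{\gamma^2}{\eta^2}\,\mathbb Ee^{\eta|Z|}\le L\gamma^2,\qquad L=\frac{2e^m}{\eta^2}.$$

Choose $c>0$ with $4Lc\le1$ and $2c\operatorname{diam}(K)\le\eta$. For $v=u-\theta$, taking $\gamma=2cv$ yields $I_x(u;\theta)\ge2cv^2-4Lc^2v^2\ge cv^2$.

(b) The function $\Lambda$ is finite, and therefore smooth, near zero. We have $\Lambda'(0)=0$, and $\Lambda''(0)=\operatorname{Var}Z>0$ because a constant $Z$ would make $I_x(u;\theta)$ infinite for $u\ne\theta$. So for small $v$, the equation $\Lambda'(\gamma)=v$ has a solution $\gamma=O(|v|)$. This solution attains the supremum, whence $I_x(\theta+v;\theta)\le\gamma v=O(v^2)$. Away from $\theta$, the claim follows because $I_x(\cdot\,;\theta)$ is bounded on $K$. ∎

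**Theorem 1** Under Assumptions 1–2, BOLD almost surely samples every alternative infinitely often.

*Proof.* Let $A\neq\emptyset$ be the set of alternatives sampled infinitely often, and suppose that its complement $B$ is nonempty. For distinct $a,a'\in A$, Lemma 1(a) gives

$$\Gamma^n_{a,a'}\ge\frac c4\min\{N_a^n,N_{a'}^n\}\,(\theta_a^n-\theta_{a'}^n)^2\to\infty.\tag{10}$$

Next take $a\in A$ and $b\in B$, and consider times at which $d_n=|\theta_a^n-\theta_b^n|>0$. Eventually $N_b^n$ and $\theta_b^n$ are constant. Substituting $u=\theta_a^n$ in (5) and using Lemma 1(b), we obtain

$$N_a^nI_a^n(u^n_{a,b})\le\Gamma^n_{a,b}\le N_b^nI_b^n(\theta_a^n)=O(d_n^2).$$

Thus $I_a^n(u^n_{a,b})=o(d_n^2)$, and Lemma 1(a) gives $|u^n_{a,b}-\theta_a^n|=o(d_n)$. Eventually, then, $|u^n_{a,b}-\theta_b^n|\ge d_n/2$, so that $I_b^n(u^n_{a,b})\ge cd_n^2/4$. Along these times, however small $d_n$ may be,

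$$\Gamma^n_{a,b}=O(1),\qquad\frac{I_a^n(u^n_{a,b})}{I_b^n(u^n_{a,b})}\to0.\tag{11}$$

For all large $n$, only members of $A$ are sampled, their estimates are ordered like their true means, and each has more samples than any member of $B$. A tie for the lead would then involve a member of $B$, and Step 1 would sample from $B$. So there is no such tie. The leader cannot belong to $B$ either, since (11) would make (6) hold and the leader would be sampled.

The leader is therefore eventually the member $a$ of $A$ with the largest mean. By (10) and (11), every minimizer in (7) eventually lies in $B$, so Step 3 is used only finitely often. Hence (6) holds for all large $n$, and $A=\{a\}$. But then (11) shows that every term in (6) tends to zero, a contradiction. ∎

It follows that $\theta^n\to\mu$, and that BOLD obeys (9) for all large $n$.

### 4.2 Convergence of the Allocation

**Lemma 2** Under Assumptions 1–2, $g_x(r;\theta)$ and $h_x(r;\theta)$ are positive, jointly continuous, and strictly increasing in $r$. Moreover, (8) has exactly one positive solution $r^*$.

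*Proof.* By convexity and Assumption 1, $D_x(u;\theta_x)$ has the same sign as $u-\theta_x$. The minimizer $\bar u$ therefore lies in $(\theta_x,\theta_{x^*})$ and is the unique root of

$$D_{x^*}(u;\theta_{x^*})+rD_x(u;\theta_x)=0.\tag{12}$$

Along a convergent sequence of arguments $(r,\theta)$, the roots stay in a compact subset of $J$, and each of their limit points solves the limiting equation. Hence $\bar u$, $g_x$ and $h_x$ are continuous.

The left side of (12) is nondecreasing in $u$, and raising $r$ makes it positive at the old root. So $\bar u$ strictly decreases in $r$. This raises the numerator of $h_x$ and lowers its denominator, both of which are positive. The function $g_x$ is positive and strictly increasing because $I_x(\bar u;\theta_x)>0$.

Now set $\theta=\mu$. Passing to limit points in (12) shows that $\bar u\to\mu_{x^*}$ as $r\to0$ and $\bar u\to\mu_x$ as $r\to\infty$. Thus $h_x$ increases from $0$ to $\infty$. Since $g_x(r)\le\min\{rI_x(\mu_{x^*};\mu_x),\,I_{x^*}(\mu_x;\mu_{x^*})\}$, the function $g_x$ increases from $0$ to a finite limit $\bar g_x$. In terms of the common value $t=g_x(r_x)$, system (8) reads

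$$\sum_{x\ne x^*}h_x\left(g_x^{-1}(t)\right)=1,\qquad0<t<\min_{x\neq x^*}\bar g_x.$$

The left side increases continuously and strictly from $0$ to $\infty$, so there is exactly one solution. ∎

Setting $r^*_{x^*}=1$, we have $\alpha_x^*=r_x^*/\sum_yr_y^*$. We can now prove the main result.

**Theorem 2** Under Assumptions 1–2, BOLD satisfies $N_x^n/n\to\alpha_x^*$ almost surely for every $x$.

*Proof.* For any alternatives $x,y$ and any $\rho>0$,

$$N_x^n\le\rho N_y^n\ \text{ for all large $n$ with }x^n=x\quad\Longrightarrow\quad\limsup_{n\to\infty}\frac{N_x^n}{N_y^n}\le\rho.\tag{13}$$

Indeed, let $m$ be the last time before $n$ at which $x$ was sampled. By Theorem 1, both $m$ and $N_y^n$ tend to infinity with $n$, and eventually $N_x^n=N_x^m+1\le\rho N_y^m+1\le\rho N_y^n+1$.

It suffices to show that $r_y^n\to r_y^*$ for each $y\ne x^*$. Below, $x$ ranges over the suboptimal alternatives.

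*Upper bound.* Fix $y\ne x^*$ and $\varepsilon>0$. By (8) and Lemma 2, there is $\delta>0$ such that

$$\sum_xh_x(r_x^*+\delta)>1,\qquad g_x(r_x^*+\delta)<g_y(r_y^*+\varepsilon)\quad\text{for all }x.$$

Since $\theta^n\to\mu$, these finitely many strict inequalities also hold for $h^n$ and $g^n$ when $n$ is large. Suppose that $y$ is sampled at such a time. By (9), we have $\sum_xh_x^n(r_x^n)\le1$, so some $x$ has $r_x^n<r_x^*+\delta$. Because $y$ attains the minimum in (9),

$$g_y^n(r_y^n)\le g_x^n(r_x^n)<g_x^n(r_x^*+\delta)<g_y^n(r_y^*+\varepsilon).$$

Hence $r_y^n<r_y^*+\varepsilon$ at every sufficiently late time when $y$ is sampled. Applying (13) and letting $\varepsilon\downarrow0$ gives

$$\limsup_{n\to\infty}r_y^n\le r_y^*\qquad\text{for every }y\ne x^*.\tag{14}$$

*Lower bound.* Fix $y\ne x^*$ and $0<\varepsilon<r_y^*$. By (8) and Lemma 2, there is $\delta>0$ such that

$$h_y(r_y^*-\varepsilon)+\sum_{x\ne y}h_x(r_x^*+\delta)<1.$$

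For large $n$, this inequality also holds for $h^n$, and (14) gives $r_x^n\le r_x^*+\delta$ for all $x$. Suppose that $x^*$ is sampled at such a time. By (9), we have $\sum_xh_x^n(r_x^n)>1$, which forces $r_y^n>r_y^*-\varepsilon$. In other words, $N^n_{x^*}<N_y^n/(r_y^*-\varepsilon)$ at every sufficiently late time when $x^*$ is sampled. Applying (13) and letting $\varepsilon\downarrow0$ gives $\liminf_nr_y^n\ge r_y^*$. ∎

Our Theorem 1 recovers Theorem 1 of Chen and Ryzhov (2019a). Their Theorems 2, 3 and 4 are, in order, the three statements below.

**Corollary 1** Under Assumptions 1–2, BOLD almost surely satisfies:

(a) $\displaystyle\limsup_{n\to\infty}N_x^n/N_y^n<\infty$ for all $x,y$;

(b) $\displaystyle\lim_{n\to\infty}\sum_{x\ne x^*}\frac{I^n_{x^*}(u^n_{x^*,x})}{I^n_x(u^n_{x^*,x})}=1$;

(c) $\displaystyle\lim_{n\to\infty}\Gamma^n_{x^*,y}/\Gamma^n_{x^*,z}=1$ for all $y,z\ne x^*$.

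*Proof.* The ratio in (a) tends to $\alpha_x^*/\alpha_y^*$. For large $n$, the expressions in (b) and (c) equal $\sum_{x\ne x^*}h_x(r_x^n;\theta^n)$ and $g_y(r_y^n;\theta^n)/g_z(r_z^n;\theta^n)$. Since $(r^n,\theta^n)\to(r^*,\mu)$, both tend to $1$ by Lemma 2 and (8). ∎

**Remark 1** Bernoulli or Poisson sample means can initially fall on the boundary of the parameter space. There the plug-in rate function is infinite away from the estimate, so the original continuity assumption fails, as does ours. The proofs above use the sampling rule and the condition $\theta_x^n\in J$ only for large $n$. They therefore apply after any finite initialization that brings the estimates into the interior, such as sampling each Bernoulli alternative until both outcomes have appeared.

## 5 CONCLUSION

Once BOLD is known to be consistent, its convergence follows from monotonicity. The times at which a suboptimal alternative is sampled bound its sample size from above, relative to that of the best alternative. The times at which the best alternative is sampled then give the matching lower bound. The estimates enter this argument only through finitely many strict inequalities, which is why no rate of convergence for the sample means, and no differentiability in the parameter, is required.
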